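# PERPETUITIES THAT HAVE A DENSITY BUT CANNOT BE SIMULATED: A TRANSITION AT FOUR PRIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a perpetuity $1+W_1+W_1W_2+\cdots$, with $W$ taking five values in $(0,1]$, that has a square integrable density but cannot be generated exactly from uniform random numbers by comparisons and real analytic operations. The example comes from a transition for the series $\sum_j A_j/(N_1\cdots N_j)$, with independent integrable integer payments $A_j$ and bounded integers $N_j\ge2$. Let $r$ be the rank of the multiplicative group generated by the values of $N_1$. If $r\ge4$ and the payments are sufficiently spread out, the sum has a square integrable density. If $r\le3$ and the payments have a positive characteristic function, the sum is singular, however spread out they are.

**Keywords and phrases.** Perpetuities. Random variate generation. Absolute continuity. Self-similar measures. Directed polymers.

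## Introduction

Let $W_1,W_2,\ldots$ be independent copies of a random variable $W\in[0,1]$ with $\mathbb EW<1$, and consider the perpetuity
$$Y=1+W_1+W_1W_2+\cdots .$$
Devroye (2001) asked how to generate $Y$ exactly. He proposed rejection with convergent approximations of the density, carried this out when $W$ is a power of a uniform variable, and left general perpetuities open. Faster methods and wider families are due to Fill and Huber (2010), Devroye and Fawzi (2010), Devroye and James (2011), Blanchet and Sigman (2011), and Dassios, Qu and Lim (2019). A continuous singular law cannot be produced by finitely many analytic operations, so one might hope to generate every perpetuity that has a density.

We show that this is impossible. Fix a set $S$ of $r$ primes, let $Q$ be the $k$-th power of their product, put $\epsilon=Q^{-3/2}$, and take
$$\mathbb P\{W=1\}=1-\epsilon,\qquad \mathbb P\{W=1/(pQ)\}=\epsilon/r\quad(p\in S).\tag{1}$$
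For all large $k$, **$Y$ is singular if $r\le3$, while for $r\ge4$ it has a square integrable density and no exact generator** (Theorem G2).

The main task is to decide when there is a density. We study this for
$$X=\frac{A_1}{N_1}+\frac{A_2}{N_1N_2}+\frac{A_3}{N_1N_2N_3}+\cdots ,\tag{2}$$
where the $N_j$ are copies of a bounded integer $N\ge2$, the $A_j$ are copies of an integer $A$ with $\mathbb E|A|<\infty$, and all are independent. The *rank* $r$ is that of the multiplicative group generated by the values of $N$. If $r\ge4$, then $X$ has a density whenever the characteristic function of $A$ is small enough away from its periods (Theorem A1). If $r\le3$ and that function is nonnegative, then $X$ is singular unless $X\bmod 1$ is exactly uniform (Theorem S3).

For example, let $A$ be a sum of $n$ independent steps equal to $-1,0,1$ with probabilities $1/6,2/3,1/6$. If $N$ is uniform on $\{2,3,5\}$, then $X$ is singular for every $n$. If $N$ is uniform on $\{2,3,5,7\}$, then $X$ has a density for all large $n$.

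For bounded $A$, the law of $X$ is a self-similar measure, in general with heavy overlaps. Absolute continuity of such measures is known for typical parameters in suitable ranges (Solomyak, 1995; Saglietti, Shmerkin and Solomyak, 2018). Explicit examples were given by Garsia (1962) and Varjú (2019) for a single contraction ratio, and by Kittle and Kogler (2024) for several. The criterion of Kittle and Kogler needs the random walk entropy to exceed a multiple of the contraction exponent $\mathbb E\log N$. It cannot apply to (2), where the entropy is at most that exponent, because compositions have the form $x\mapsto(x+d)/s$ with integers $d=O(s)$. On the singular side, the argument of Erdős (1939) shows that a Fourier transform does not tend to zero. Ours does tend to zero when $r\ge2$ and $A$ is bounded and nonconstant (Li and Sahlsten, 2022; see Varjú and Yu, 2022, for rates). We do not know of earlier work on a transition governed by the rank.

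The transition is suggested by directed polymers. The products $N_1\cdots N_j$ form a directed walk with $r-1$ transverse dimensions, and the fractional part of $sx$ acts as an environment at the site $s$. Polymers in independent environments have a weak disorder phase in three or more transverse dimensions (Imbrie and Spencer, 1988; Bolthausen, 1989), and none in one or two (Carmona and Hu, 2002; Comets, Shiga and Yoshida, 2003). Our whole environment is a function of one real number, so we cannot use those theorems. A $p$-adic counting lemma takes the place of independence.

We write $e(t)=e^{2\pi it}$, $P_0=1$ and $P_j=N_1\cdots N_j$. The $p$-adic valuation is $v_p$, and $\mathbb Z_p$ is the ring of $p$-adic integers. The constant $C$ may change from line to line.

A *generator* is a program that stores real numbers, draws independent uniform $[0,1]$ variates, applies functions that are real analytic on open sets, and branches on the sign of a stored number. It must halt with probability one and return a stored number. Countably many functions and real constants are allowed. This covers arithmetic, the usual special functions, integer parts, tables of moments, and draws from discrete laws such as (1). No bound on the expected time is imposed.

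## Basic properties

Put $g(t)=\mathbb Ee(tA)$ and $\phi(\xi)=\mathbb Ee(\xi X)$. The function $g$ has period one. Since $X\stackrel{\mathcal L}{=}(A+X)/N$, with independent variables on the right,
$$\phi(\xi)=\mathbb E\{g(\xi/N)\phi(\xi/N)\}=\mathbb E\prod_{j\ge1}g(\xi/P_j).\tag{3}$$

The law of $X$ is either absolutely continuous or singular (see Alsmeyer, Iksanov and Rösler, 2009). Indeed, the distributional identity preserves both parts of the Lebesgue decomposition, and it has only one solution of mass one.

Let $S$ be the set of primes that divide some value of $N$, let $\sigma=|S|$, and let $\mathcal S$ be the set of positive integers with all prime factors in $S$. Define
$$K=\log\max N,\qquad \kappa=\min_{p\in S}\frac{\mathbb Ev_p(N)\log p}{K}.$$
Summing over $p$ shows that $\sigma\le1/\kappa$. For $j\ge1$, at most $(3Kj)^\sigma$ elements $u\in\mathcal S$ have $\log u\le Kj$. Hence
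$$\sum_{u\in\mathcal S}\Bigl(1+\frac{\log u}{K}\Bigr)^{-\sigma-2}\le2(3K)^\sigma.\tag{4}$$

Let $\Theta=(-1/2,1/2]$. We measure the spread of the payments by
$$\eta^2=\max_n\ \sup_{\theta\in\Theta}\ \sum_{\substack{c\in\mathbb Z\setminus\{0\}\\(\theta+c)/n\in\Theta}}\Bigl|g\Bigl(\frac{\theta+c}{n}\Bigr)\Bigr|^2,$$
where $n$ runs over the values of $N$. In particular,
$$\eta\le e^{K/2}\sup\{|g(t)|:e^{-K}/2\le|t|\le1/2\}.$$

REMARK: GEOMETRIC PAYMENTS. Suppose that $W=1$ with probability $1-\epsilon$, where $0<\epsilon\le1/2$, and that $W=1/N$ otherwise. Grouping equal terms gives $Y=A_0+X$, where $A_0,A_1,\ldots$ are independent and $\mathbb P\{A=a\}=\epsilon(1-\epsilon)^{a-1}$ for $a\ge1$. Then
$$g(t)=\frac{\epsilon}{e(-t)-1+\epsilon},\qquad |g(t)|\le\frac{\epsilon}{2|t|}\quad(t\in\Theta),\qquad \eta\le2\epsilon\max N.\tag{5}$$
The inequalities follow from $|g(t)|^2=\epsilon^2/(\epsilon^2+4(1-\epsilon)\sin^2\pi t)$ and $\sum_{c\ge1}(c-1/2)^{-2}=\pi^2/2$.

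The rank enters through the Green function
$$G(s)=\sum_{j\ge0}\mathbb P\{P_j=s\}.$$
Identify the group $\Gamma$ generated by the values of $N$ with $\mathbb Z^r$. Then $N$ becomes a bounded random vector $\mathbf N$. Put $\chi(w)=\mathbb Ee(\langle w,\mathbf N\rangle)$ for $w\in\mathbb R^r/\mathbb Z^r$.

LEMMA B1. *If $r\ge4$, then $\|G\|_2^2=\sum_sG(s)^2<\infty$. If $r\le3$, then $\|G\|_2=\infty$, and $1/(1-\chi)$ is not square integrable on any neighborhood of the origin.*

This is a standard random walk computation. It is given in the Appendix.

## Counting digits

In the product (3), a small factor appears for each nonzero digit of $\xi$ in the random radix $N_1,N_2,\ldots$. We need to control the frequencies that have a nonzero first digit and are also divisible by a high power of one prime.

Fix $\theta\in\Theta$. A *string* of length $\ell$ from $\theta$ is a sequence $(n_1,M_1),\ldots,(n_\ell,M_\ell)$, in which the $n_j$ are values of $N$ and the $M_j$ are integers such that
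$$M_j\equiv M_{j-1}\pmod{\Pi_{j-1}},\qquad \theta_j\stackrel{\rm def}{=}\frac{\theta+M_j}{\Pi_j}\in\Theta .$$
Here $M_0=0$, $\Pi_0=1$ and $\Pi_j=n_1\cdots n_j$. The *weight* of the string is
$$\prod_{j=1}^{\ell}\mathbb P\{N=n_j\}\,|g(\theta_j)|^2 .$$
Step $j$ is *active* if $M_j\ne M_{j-1}$. Strings of a given length with no active step have total weight at most one. Active strings of length one have total weight at most $\eta^2$.

Fix also $p\in S$. A string *follows* $y\in\mathbb Z_p$ if $y-M_j\in\Pi_j\mathbb Z_p$ for every $j$. If such a string is cut after step $j$, the remainder
$$\bigl(n_{j+i},\,(M_{j+i}-M_j)/\Pi_j\bigr)_{i\ge1}$$
is a string from $\theta_j$ that follows $(y-M_j)/\Pi_j$. The weights of the two pieces multiply.

Let $H_\ell$ be the supremum over $\theta$ of the total weight of the strings of length $\ell$ that follow $0$ and whose first step is active.

LEMMA D1. *For every $B\ge2$ there are $\eta_0>0$ and $C$, depending only on $B$ and $\kappa$, such that $\eta\le\eta_0$ implies*
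$$H_\ell\le C\eta^2\ell^{-B}\qquad(\ell\ge1).$$

The proof uses a gap principle, of the kind familiar from the study of digits in two bases (Stewart, 1980), inside an induction that bounds the total weight of all choices.

PROOF. Let $F_n$ be the supremum, over $\theta$ and $y$, of the total weight of the strings of length $n$ that follow $y$ and have at least one active step. Choose an integer $R\ge1+2/\kappa$ so large that
$$e^{-\kappa^2(R-1)/2}\le\delta\stackrel{\rm def}{=}R^{-B}/2 .$$
We prove by induction that $F_n\le\delta$. Clearly $F_0=0$. Assume that $F_j\le\delta$ for $j<n$. Then the strings of any length $j<n$ that follow a given $y$ have total weight at most $2$.

Put $x(m)=v_p(m)\log p/K$. The variables $x(N_i)$ lie in $[0,1]$ and have mean at least $\kappa$.

*Step 1.* We claim that
$$H_\ell\le2R^B\eta^2\ell^{-B}\qquad(1\le\ell\le n).\tag{6}$$
Consider a string counted by $H_\ell$. Both $\theta/n_1$ and $(\theta+M_1)/n_1$ lie in $\Theta$, so $0<|M_1|<n_1$. For $j\ge1$ we have $M_j\equiv M_1\pmod{n_1}$, and therefore
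$$0<|M_j|\le(\Pi_j+1)/2\le e^{Kj}.$$
Since the string follows $0$, the integer $M_j$ is divisible by $p^{v_p(\Pi_j)}$.

Suppose that $Rj\le\ell$ and none of the steps $j+1,\ldots,Rj$ is active. Then $M_{Rj}=M_j$, so $p^{v_p(\Pi_{Rj})}\le e^{Kj}$. In particular,
$$x(n_{j+1})+\cdots+x(n_{Rj})\le j .$$
For independent copies of $N$, the left side has mean at least $\kappa(R-1)j\ge2j$. By Hoeffding's inequality, this event has probability at most $e^{-\kappa^2(R-1)j/2}\le\delta$.

Cut the string after steps $1,R,\ldots,R^h$, where $R^h\le\ell<R^{h+1}$. The first piece has total weight at most $\eta^2$. Given what precedes it, each of the next $h$ pieces has total weight at most $2\delta=R^{-B}$: pieces with an active step contribute at most $\delta$ by induction, and the others at most $\delta$ by the last paragraph. The final piece contributes at most $2$. Thus $H_\ell\le2\eta^2R^{-Bh}$, which gives (6).

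*Step 2.* Fix $\theta$ and $y$, and put $b=v_p(y)\log p/K\in[0,\infty]$. Consider a string of length $n$ that follows $y$ and whose first active step is $i+1$. Write $V_i=x(n_1)+\cdots+x(n_i)$. Since $M_i=0$, we have $V_i\le b$, and the remainder after step $i$ follows $y/\Pi_i$. Put
$$\ell=\min(n-i,\lfloor b-V_i\rfloor).$$
Any product of at most $\ell$ values of $N$ divides $y/\Pi_i$ in $\mathbb Z_p$. So the first $\ell$ steps of the remainder also follow $0$.

The possible remainders therefore have total weight at most $2H_\ell$ if $\ell\ge1$, and at most $2\eta^2$ if $\ell=0$. By (6), both bounds are at most $16R^B\eta^2(\ell+1)^{-2}$. Regarding $V_i$ as a random walk, we see that the total weight under consideration is at most
$$16R^B\eta^2\sum_{i=0}^{n-1}\left(\frac1{(n-i+1)^2}+\mathbb E\frac{\mathbb 1_{[V_i\le b]}}{(\lfloor b-V_i\rfloor+1)^2}\right).$$
The second term is zero if $b=\infty$. By Wald's identity, the walk spends expected time at most $2/\kappa$ in any interval of length one. Hence
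$$F_n\le16R^B\eta^2(1+4/\kappa),$$
which is at most $\delta$ if $\eta_0$ is small enough. The induction is complete, and (6) holds for all $\ell$. □

We now translate this into Fourier estimates. Fix $T>0$ and put
$$\psi=|\phi|\,\mathbb 1_{[-T,T]},\qquad J^2=\sup_{\theta\in\Theta}\sum_{m\in\mathbb Z}\psi(m+\theta)^2<\infty .$$
By (3),
$$\psi(\xi)\le\mathbb E\{|g(\xi/N)|\,\psi(\xi/N)\}.\tag{7}$$
For integers $m\ne0$, define
$$h(m)=\mathbb E\bigl\{\mathbb 1_{[N\nmid m]}\,g(m/N)\,\phi(m/N)\bigr\},$$
$$h^*_\theta(m)=\mathbb E\Bigl\{\mathbb 1_{[N\nmid m]}\Bigl|g\Bigl(\frac{m+\theta}N\Bigr)\Bigr|\,\psi\Bigl(\frac{m+\theta}N\Bigr)\Bigr\}.$$
For $u\in\mathcal S$, let $\mathcal M_u$ be the set of nonzero integers whose largest divisor in $\mathcal S$ is $u$.

LEMMA D2. *There are $\eta_0>0$ and $C$, depending only on $\kappa$, with the following property. If $\eta\le\eta_0$ and*
$$a(u)=C\eta\Bigl(1+\frac{\log u}K\Bigr)^{-2\sigma-4},$$
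*then, for all $u\in\mathcal S$ and $\theta\in\Theta$,*
$$\sum_{m\in\mathcal M_u}h^*_\theta(m)^2\le a(u)^2J^2,\qquad |h(u)|\le a(u).$$

PROOF. Put $\ell=\lfloor\kappa\log u/K\rfloor$, and suppose first that $\ell\ge1$. As $\sigma\le1/\kappa$, some $p\in S$ has $v_p(u)\log p\ge K\ell$. We use strings for this prime. Iterating (7) and applying Jensen's inequality,
$$h^*_\theta(m)^2\le\mathbb E\Bigl\{\mathbb 1_{[N_1\nmid m]}\prod_{j=1}^{\ell}\Bigl|g\Bigl(\frac{m+\theta}{P_j}\Bigr)\Bigr|^2\ \psi\Bigl(\frac{m+\theta}{P_\ell}\Bigr)^2\Bigr\}.$$
Given $N_1,\ldots,N_\ell$, let $M_j$ be the integer congruent to $m$ modulo $P_j$ for which $(\theta+M_j)/P_j\in\Theta$. This is a bijection between residue classes modulo $P_\ell$ and strings with these radices, and $g((m+\theta)/P_j)=g(\theta_j)$. The first step is active exactly when $N_1\nmid m$. If $m\in\mathcal M_u$, then $m\in P_j\mathbb Z_p$ for $j\le\ell$, so the string follows $0$.

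Within one residue class, the factors $\psi^2$ sum to at most $J^2$. Thus
$$\sum_{m\in\mathcal M_u}h^*_\theta(m)^2\le H_\ell J^2 .$$
The same argument for the single integer $u$, with (3) and $|\phi|\le1$, gives $|h(u)|^2\le H_\ell$. If $\ell=0$, use one step and no congruence; both estimates then hold with $\eta^2$ in place of $H_\ell$. Now apply Lemma D1 with $B=4\sigma+8$. □

## Rank four and above

THEOREM A1. *There is a constant $c(\kappa)>0$ such that, if $r\ge4$ and*
$$\eta\le\frac{c(\kappa)}{K^\sigma\|G\|_2},$$
*then $X$ has a density $f$ with $\int f^2\le4$.*

By Lemma B1, the bound on $\eta$ is positive. It depends only on the law of $N$.

PROOF. Since $\|G\|_2\ge1$ and $K^\sigma\ge(\log2)^{1/\kappa}$, we may choose $c(\kappa)$ so that Lemma D2 applies. By (4), we may also arrange that
$$\|G\|_2\,\|a\|_1\le1/2 .$$

For $m\ne0$ and $\theta\in\Theta$, inequality (7) gives
$$\psi(m+\theta)\le h^*_\theta(m)+\mathbb E\{\mathbb 1_{[N\mid m]}\,\psi(m/N+\theta/N)\}.$$
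Iteration stops after finitely many steps, because $P_j\ge2^j$. It yields
$$\psi(m+\theta)\le\sum_{s\in\mathcal S,\ s\mid m}G(s)\,h^*_{\theta/s}(m/s).$$
If $m\in\mathcal M_u$, the sum runs over $s\mid u$, and $m/s\in\mathcal M_{u/s}$. By Minkowski's inequality and Lemma D2,
$$\Bigl(\sum_{m\in\mathcal M_u}\psi(m+\theta)^2\Bigr)^{1/2}\le J\sum_{s\mid u}G(s)\,a(u/s).$$
The last sum is a convolution on the semigroup $\mathcal S$. The sets $\mathcal M_u$ partition the nonzero integers, and the term $m=0$ is at most one. Young's inequality now gives
$$J\le1+J\,\|G\|_2\,\|a\|_1\le1+J/2 .$$
So $J\le2$ for every $T$. Integrating over $\theta$ and letting $T\to\infty$, we get $\int|\phi|^2\le4$. Plancherel's theorem completes the proof. □

By (5), we obtain the following for the perpetuity $Y$.

COROLLARY A2. *Fix a law for $N$ of rank at least four. Let $W=1$ with probability $1-\epsilon$, and $W=1/N$ otherwise. For all sufficiently small $\epsilon>0$, $Y$ has a square integrable density.*

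This applies, for instance, when $W$ takes the values $1,1/2,1/3,1/5,1/7$.

## Rank three and below

Divergence of $\sum G(s)^2$ would by itself only be an obstacle to a square integrable density. To exclude all densities, we first show that any density is a little better than integrable. The argument is of the reverse Hölder type (Gehring, 1973). Junk (2022) proved an analogous fact for polymers. Neither of the next two lemmas needs a condition on $r$ or $\eta$.

LEMMA S1. *If $X$ has a density $f$, then $\int f^{1+\delta}<\infty$ for some $\delta>0$.*

PROOF. Let $\mu$ be the law of $X$, and let $|\cdot|$ denote Lebesgue measure. Put $\omega(z)=\sup\{\mu(E):|E|\le z\}$, which tends to zero with $z$.

Let $\Omega_t$ be the union of the open intervals $I$ with $\mu(I)>t|I|$. By the covering lemma on the line, every union $U$ of such intervals satisfies
$$t|U|\le2\mu(U).\tag{8}$$
Take $t>2$, and let $I$ be a component of $\Omega_t$, so that $|I|<1$. Its endpoints are not in $\Omega_t$. Hence $\mu(I')\le t|I'|$ for every interval $I'\supseteq I$. For $\lambda>1$, put $E=I\cap\Omega_{\lambda t}$. By (8) at level $\lambda t$, we have $|E|\le2|I|/\lambda$.

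Let $\tau$ be the first $j$ with $P_j\ge1/|I|$. Then $P_\tau\le e^K/|I|$, and
$$X=X_\tau+X'/P_\tau,$$
where $X_\tau$ is the partial sum of (2), and $X'$ has law $\mu$ and is independent of $(X_\tau,P_\tau)$.

Put $D=\operatorname{dist}(X_\tau,I)/|I|$ and $m_0=2\mathbb E|X|$. If $D\le z$ and $|X'|\le m_0$, then $X$ is within $(z+m_0)|I|$ of $I$. Since $\mathbb P\{|X'|\le m_0\}\ge1/2$,
$$\mathbb P\{D\le z\}\le Ct|I|(1+z)\qquad(z\ge0),$$
where $C$ depends only on $\mu$. Also, $X\in I$ implies $D\le|X'|$. For every $L>0$, therefore,
$$\begin{aligned}\mu(E)&\le\mathbb P\{D\le L\}\,\omega(2e^K/\lambda)+\mathbb P\{L<D\le|X'|\}\\&\le Ct|I|\Bigl((1+L)\,\omega(2e^K/\lambda)+\mathbb E\{(1+|X|)\mathbb 1_{[|X|>L]}\}\Bigr).\end{aligned}$$
Choose $L$, and then $\lambda$, so that this is at most $t|I|/4$. The choices do not depend on $t$ or $I$. Summing over the components and using (8),
$$\lambda t\,|\Omega_{\lambda t}|\le2\mu(\Omega_{\lambda t})\le\tfrac12\,t\,|\Omega_t| .$$
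Thus $|\Omega_t|=O(t^{-1-\log2/\log\lambda})$. By Lebesgue's differentiation theorem, $\{f>t\}\subseteq\Omega_t$ up to a null set, and the lemma follows. □

LEMMA S2. *If $X$ has a density, then $\sum_{s\in\mathcal S}|\phi(ms)|^2<\infty$ for every integer $m\ne0$.*

PROOF. Let $F(x)=\sum_{s\in\mathcal S}c_se(msx)$ be a finite sum. For $2\le b<\infty$,
$$\|F\|_{L^b[0,1]}\le C\|c\|_2,\tag{9}$$
with $C$ depending only on $b$ and $\sigma$. We recall the argument of Gundy and Varopoulos (1976). For a prime $p$, let $F_j$ be the part of $F$ whose frequencies have $p$-adic valuation $j$. These are the reverse martingale differences for averaging over translations by multiples of $p^{-j}$. The square function inequality of Burkholder (1966) and Minkowski's inequality give
$$\|F\|_b^2\le C\Bigl\|\Bigl(\sum_j|F_j|^2\Bigr)^{1/2}\Bigr\|_b^2\le C\sum_j\|F_j\|_b^2 .$$
Repeating this for each $p\in S$ leaves single exponentials, and proves (9).

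Now take $b=1+1/\rho$ with $\rho>0$ small. By Hölder's inequality,
$$|\mathbb EF(X)|\le\Bigl(\int\frac{|F(x)|^b}{(1+|x|)^2}\,dx\Bigr)^{1/b}\Bigl(\int f(x)^{1+\rho}(1+|x|)^{2\rho}\,dx\Bigr)^{1/(1+\rho)}.$$
The second integrand is at most $f^{1+2\rho}+f\cdot(1+|x|)^{4\rho}$. For small $\rho$, this is integrable by Lemma S1 and $\mathbb E|X|<\infty$. The first factor is at most $C\|c\|_2$, by periodicity and (9). Thus $|\sum_sc_s\phi(ms)|\le C\|c\|_2$, and duality gives the result. □

THEOREM S3. *Let $r\le3$ and $g\ge0$. If $X\bmod1$ is uniform, then $X$ has a density. Otherwise, $X$ is singular. In particular, $X$ is singular if $g>0$ everywhere.*

PROOF. The first assertion holds because a null set remains null modulo one.

All factors in (3) are nonnegative. The events $[P_j=s]$, $j\ge0$, are disjoint, and on $[P_j=s]$ the first $j$ factors for $\xi=ms$ equal one. Hence
$$\phi(ms)\ge G(s)\,\phi(m)\ge0\qquad(m\in\mathbb Z,\ s\in\mathcal S).\tag{10}$$
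If $X$ is not singular, it has a density. Lemmas B1 and S2 then force $\phi(m)=0$ for all $m\ne0$, so $X\bmod1$ is uniform.

Finally, suppose that $g>0$. Since $1-g(t)=O(|t|)$, the product in (3) is positive. So $\phi(1)>0$, and $X\bmod1$ is not uniform. □

In the second example of the Introduction, $g(t)=((2+\cos2\pi t)/3)^n$. This is positive, and $\eta\to0$ as $n\to\infty$. Both claims made there follow.

REMARK: THE DENSITIES ARE ROUGH. Suppose that Theorem A1 applies, that $A$ is bounded, and that $g>0$. As $P_j\ge2^j$ takes $O(j^r)$ values, (10) gives $\phi(s)\ge c(\log s)^{-r}$ for some $c>0$ and infinitely many integers $s$. We thus have absolutely continuous self-similar measures without power Fourier decay.

Moreover, $\sum_sG(s)=\infty$, whereas a bounded periodic function with nonnegative Fourier coefficients has summable coefficients. Applied to the density of $X\bmod1$, this shows that $f$ is essentially unbounded. By self-similarity, it is so on every open interval that meets the support.

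## A perpetuity that cannot be simulated

The obstruction to simulation is elementary. Its proof is in the Appendix.

LEMMA G1. *The law of the output of a generator either has an atom or dominates a positive multiple of Lebesgue measure on some interval.*

THEOREM G2. *Fix a set $S$ of $r\ge1$ primes, and let $W$ be given by (1). For all sufficiently large $k$, the perpetuity $Y=1+W_1+W_1W_2+\cdots$ has the following properties.*

A. *If $r\ge4$, then $Y$ has a square integrable density.*

B. *If $r\le3$, then $Y$ is singular.*

C. *For every $x$ of the form $d/Q^j$, with integers $d$ and $j\ge0$,*
$$\mathbb P\{x-\delta<Y\le x\}=o(\delta)\qquad(\delta\downarrow0).$$

*In particular, if $r\ge4$, then $Y$ has a density and no generator returns $Y$.*

PROOF. Write $Y=A_0+X$, with geometric payments and $N$ uniform on $\{pQ:p\in S\}$. The law of $Y$ is a mixture of integer translates of that of $X$, so it suffices to prove A and B for $X$.

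The $r$ values of $N$ are multiplicatively independent, since their matrix of prime exponents has determinant $1+kr$. Thus the rank is $r=\sigma$, and $\|G\|_2$ does not depend on $k$. As $k\to\infty$, $\kappa$ stays bounded away from zero and $K=O(k)$. By (5), $\eta=O(Q^{-1/2})$. The earlier proofs use only a lower bound on $\kappa$, so their constants may be taken independent of $k$.

*Part A.* Since $\eta K^r\to0$, Theorem A1 applies.

*Part B.* Suppose that $X$ has a density. On the multiplicative group generated by $S$, define $\Phi=\phi$ on $\mathcal S$ and $\Phi=0$ elsewhere. Extend $h$ from $\mathcal S$ by zero in the same way. By (3),
$$h(u)=\Phi(u)-\mathbb E\,\Phi(u/N)$$
on the whole group. Lemma S2 gives $\Phi\in\ell^2$, and Lemma D2 with (4) gives $h\in\ell^1$.

Restrict both functions to a coset of $\Gamma$, and identify the coset with $\mathbb Z^r$. Their Fourier series satisfy $\hat h=(1-\chi)\hat\Phi$, where $\hat h$ is continuous and $\hat\Phi\in L^2$. By Lemma B1, $\hat h(0)=0$. Summing over the cosets,
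$$\sum_{u\in\mathcal S}h(u)=0.\tag{11}$$
We show that (11) fails for large $k$.

First let $u\le Q^{1/4}$. Then $N\nmid u$, and both $u/N$ and $\epsilon N/u$ tend to zero uniformly. By (5),
$$g(u/N)=\frac{i\epsilon N}{2\pi u}\,(1+o(1)).$$
Also $\mathbb EX\le1/(\epsilon Q)=Q^{1/2}$, so $\phi(u/N)=1+O(Q^{-1/4})$. All these terms $h(u)$ therefore have positive imaginary part. Since $N\ge2Q$, the term $u=1$ alone gives
$$\Im\sum_{u\in\mathcal S,\ u\le Q^{1/4}}h(u)\ge\frac{Q^{-1/2}}{2\pi}.\tag{12}$$

Next let $u>Q^{1/4}$. Some prime power dividing $u$ is at least $Q^{1/(4r)}\ge2^{k/4}$. As $Q\mid N$, we get $\gcd(u,N)\ge2^{k/4}$. If $N\nmid u$, the distance from $u/N$ to the integers is thus at least $2^{k/4}/N$. By (5),
$$|h(u)|\le CQ^{-1/2}2^{-k/4}.$$
Take the geometric mean of this bound and that of Lemma D2, and sum using (4):
$$\sum_{u\in\mathcal S,\ u>Q^{1/4}}|h(u)|\le CQ^{-1/2}\,2^{-k/8}k^r=o(Q^{-1/2}).$$
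Together with (12), this contradicts (11). So $X$ has no density, and is singular.

*Part C.* Put $q=1-\epsilon$ and
$$\Psi(\delta)=\sum_{j\ge1}q^{-j}\,\mathbb P\{j-\delta<X\le j\}\qquad(0<\delta\le1).$$
Since $X\le\sum_j3^{-j}A_j$, convexity gives $\mathbb Eq^{-X}\le\mathbb Eq^{-A/2}<\infty$. Hence $\Psi$ is bounded.

Let $\delta\le e^{-K}$, and write $X=(A+X')/N$. The event $j-\delta<X\le j$ means that $l-N\delta<X'\le l$, where $l=Nj-A$. As $X'>0$, this forces $l\ge1$. For all $j$ and $l$,
$$\mathbb P\{A=nj-l\}\le\epsilon q^{nj-l-1}.$$
Summing the geometric series in $j$, we obtain
$$\frac{\Psi(\delta)}{\delta}\le\mathbb E\Bigl\{\lambda_N\frac{\Psi(N\delta)}{N\delta}\Bigr\},\qquad \lambda_n=\frac{nq^{n-2}}{1+q+\cdots+q^{n-2}}.\tag{13}$$
By the inequality of the arithmetic and geometric means,
$$\lambda_n\le\frac n{n-1}\,q^{(n-2)/2}\le\exp\Bigl(\frac1{n-1}-\frac{\epsilon(n-2)}2\Bigr).$$
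For large $k$, this is less than one for every value $n$ of $N$, because $\epsilon Q^2\to\infty$. Iterate (13) until the argument enters $(e^{-K},1]$, where $\Psi(\delta)/\delta$ is bounded. The least possible number of iterations tends to infinity as $\delta\downarrow0$. Thus $\Psi(\delta)=o(\delta)$.

Now let $x=d/Q^j$. Then $P_jx$ is an integer, and $P_jY$ is an integer plus a copy of $X$. For small $\delta$, it follows that
$$\mathbb P\{x-\delta<Y\le x\}\le\Psi(e^{Kj}\delta)=o(\delta).$$

These points $x$ are dense, so the law of $Y$ dominates no positive multiple of Lebesgue measure on any interval. For $r\ge4$ it has no atoms, by part A. Lemma G1 then rules out a generator. □

REMARK: THE REJECTION METHOD. The method of Devroye (2001) accepts a candidate once a computed lower bound for the density exceeds a positive random level. For the densities in Theorem G2, every continuous lower bound is nonpositive everywhere. No candidate would ever be accepted.

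## Extensions

We have proved singularity in rank at most three for nonnegative $g$, apart from the uniform case, and for the family (1). Some exception is unavoidable, since payments that are uniform modulo every value of $N$ make $X\bmod1$ uniform in any rank. We do not know all the exceptions. For any $A$ with $\eta\le\eta_0$, the proof of (11) shows that this identity is necessary for a density when $r\le3$. We have not decided whether it can hold for $W\in\{1,1/2,1/3,1/5\}$.

In rank four and above, we have not computed $c(\kappa)$ or located the boundary between the singular and absolutely continuous laws. It also remains open whether the singular laws of rank two and three found here always have Hausdorff dimension less than one.

## Appendix

PROOF OF LEMMA B1. The values of $\mathbf N$ generate $\mathbb Z^r$. Hence $\Re(1-\chi(w))$ vanishes only at the origin, and is of order $|w|^2$ near it. The logarithm is a linear form that is positive on these values, so $\mathbb E\mathbf N\ne0$. Moreover,
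$$\Im\chi(w)=2\pi\langle w,\mathbb E\mathbf N\rangle+O(|w|^3).$$
Write $w=(w_1,w')$, with $w_1$ the coordinate along $\mathbb E\mathbf N$. Near the origin, $|1-\chi(w)|$ is then of order $|w_1|+|w'|^2$. For $r=1$, the function $|1-\chi|^{-2}$ is not integrable there. For $r\ge2$, integration over $w_1$ leaves a function of order $|w'|^{-2}$, which is locally integrable in $\mathbb R^{r-1}$ exactly when $r\ge4$.

By Parseval's identity and monotone convergence,
$$\|G\|_2^2=\lim_{z\uparrow1}\int\frac{dw}{|1-z\chi(w)|^2}.$$
For $r\le3$, apply Fatou's lemma. For $r\ge4$, use $|1-z\chi|^2\ge z|1-\chi|^2$. □

PROOF OF LEMMA G1. A generator has countably many finite execution paths, so one of them has positive probability. Suppose that it uses $n$ uniform variates, and let $E\subseteq(0,1)^n$ be the set of inputs that follow it. Each number stored along this path is an analytic function of the input on an open set containing $E$.

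The zeros of an analytic function near which it does not vanish identically form a null set. So at some point of $E$, each of the finitely many tested quantities has locally constant sign. A ball around that point is contained in $E$.

If the returned function is constant on the ball, the output has an atom. Otherwise, its gradient is nonzero somewhere in the ball. Taking the function as a local coordinate shows that the output law dominates a positive multiple of Lebesgue measure on an interval. □
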